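\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{One snapshot determines the interaction kernel\\ of a mean-field equation}
\author{Claude}
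\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a finite-range interaction kernel of a first-order mean-field equation on $\R^d$ is determined by the solution at a single time, even though the initial distribution is unknown. The same snapshot determines the initial distribution. The result holds at every positive time for compactly supported initial data. For sub-Gaussian data it holds after an explicit time, which is sharp, and two snapshots at arbitrary positive times always suffice. The kernel need not be small, smooth or radial, and no coercivity or genericity condition is imposed. We also obtain the optimal modulus of stability. As a consequence, the positions of $N$ particles at one time determine a kernel of smoothness $s$ at the minimax rate $(\log\log N/\log N)^s$ in $L^2$, and complete trajectories do not improve this rate. The proof combines a normal form at spatial infinity with an uncertainty principle of Hardy type.
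\end{abstract}

\tableofcontents

\section{Introduction}
Let a probability density $u$ evolve by the mean-field equation
\begin{equation}\label{eq:MFE}
\partial_t u=\nu\Delta u+\nabla\cdot[u\,(K*u)],\qquad x\in\R^d,\ 0<t\le T,
\end{equation}
from an initial distribution $u_0$. We ask how much of one solution has to be observed in order to determine the \emph{interaction kernel} $K=\nabla\Phi$. The main example is a radial kernel $K(x)=\phi(|x|)x/|x|$. We assume that $K$ has finite range, but we use no symmetry. Replacing $t$ by $\nu t$ and $K$ by $K/\nu$, we set $\nu=1$.

Equation \eqref{eq:MFE} describes the limit $N\to\infty$ of the particle system
\begin{equation}\label{eq:IPS}
dX^i_t=-\frac1N\sum_{j\ne i}K(X^i_t-X^j_t)\,dt+\sqrt2\,dW^i_t,\qquad i=1,\dots,N,
\end{equation}
with independent Brownian motions $W^i$ and independent initial positions of law $u_0$. The particles may be cells, grains or opinions. In large systems they can rarely be followed individually, and the data are a few pictures of the population.

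Lang and Lu \cite{LL22} estimate a radial kernel by least squares from the values of $u$ on a space-time mesh. Their $L^2$ error bound is of order $\Delta x+\Delta t$ on a finite-dimensional space on which a coercivity condition is assumed. In \cite{LL23} they show that, when $u$ is known on a whole time interval, the kernel is identifiable in the closure of a data-dependent reproducing kernel Hilbert space. Consistency from continuously observed trajectories is proved by deconvolution in \cite{DMH,YCY}, and rates in a weak norm are given in \cite{BPZ}. On the torus, Nickl, Pavliotis and Ray \cite{NPR} obtain stability and algebraic rates from space-time data, for a known initial density whose Fourier coefficients are bounded below; see \cite{AOS} for a related approach with trajectories. For unlabeled snapshots, the error bounds of Wei and Lu \cite{WL} contain a power of the time step. All these results need data that resolve the time evolution. The estimators in \cite{BPP,ABPPZ} use one observation time, but they let $T\to\infty$ and invert the stationary equation. To our knowledge, no earlier theorem identifies a nonparametric kernel in \eqref{eq:MFE} from finitely many snapshots of a non-stationary solution. For a linear heat equation on a bounded domain, Cristofol and Kawano \cite{CK} recover a potential from one snapshot, provided that it is already known on a subdomain.

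We show that the time evolution need not be observed at all. For bounded kernels of finite range, compactly supported initial distributions and any $T>0$, the map
\[
(K,u_0)\longmapsto u(\cdot,T)
\]
is injective (see Theorem \ref{thm:id}). It remains injective if the snapshot is restricted to an arbitrary nonempty open set. More generally, this holds whenever $\int e^{p\cdot x}u_0(dx)\le Ce^{t_0|p|^2}$ with $t_0<T$. The kernel may also be singular, or even a measure, as long as the force $K*u$ is bounded. In this class the statement fails at $t_0=T$. Two snapshots at any two positive times suffice for every $t_0$.

The proof is quantitative. An error $\eps$ in the snapshot changes a kernel of Sobolev smoothness $s$ by at most $C(\log\log\frac1\eps/\log\frac1\eps)^s$ in $L^2$ (see Theorem \ref{thm:stab}). It follows that the unlabeled positions of the system \eqref{eq:IPS} at time $T$ give an estimator with
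\[
\E\|K_N-K\|_{L^2}\le C\Big(\frac{\log\log N}{\log N}\Big)^s .
\]
For a Gaussian initial distribution, no estimator has a better rate, even if it uses $u_0$ and all trajectories on $[0,T]$ (see Theorem \ref{thm:rate}).

One function can determine two because its tail contains several scales. Far from the origin $u$ is small, and a nonlinear change of unknown $u\mapsto u+Q_K[u]+\cdots$ turns \eqref{eq:MFE} into the heat equation up to any prescribed power of $u$. The quadratic term $Q_K$ is linear in $K$. If two solutions agree at time $T$, the difference of the transformed solutions is of size $u^2$ at that time. A nonzero solution of the heat equation on $[0,T]$ cannot have such a thin tail, so the quadratic terms must agree to leading order. Positivity of $u$ then allows us to recover $K$ from $Q_K[u]$. The change of unknown is a Poincar\'e normal form, a device used for large-time problems by Shatah \cite{Sh} and by Foias and Saut \cite{FS}. The restriction on tails goes back to Hardy \cite{Ha}; see \cite{EKPV} for parabolic equations.

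Section \ref{sec:main} states the identifiability and stability theorems and reduces them to two propositions. These are proved in Section \ref{sec:tails}. Section \ref{sec:rates} derives rates in the number of particles and in the mesh size. Section \ref{sec:ex} gives examples, including those that show the role of the hypotheses, and Section \ref{sec:concl} lists open questions. The regularity estimates are proved in Appendix \ref{app}.

\paragraph{Notation}
Table \ref{tab} collects the notation. Constants $C,c,\gamma>0$ may change from line to line. They depend only on the parameters $d,R,\kappa,t_0,T$ of Assumption \ref{ass}, and on $t_1,t_*,s$ where these occur. Dependence on an integer $k$ or $n$ is shown by a subscript.

\begin{table}[h]
\centering\small
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\ \midrule
$G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$ & heat kernel\\
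$\jp{\xi}$ and $\zeta^2$ & $(1+|\xi|^2)^{1/2}$, and the bilinear square $\zeta\cdot\zeta$ of $\zeta\in\CC^d$\\
$\wt f(\zeta)=\int e^{\zeta\cdot x}f(dx)$ & Laplace transform\\
$\wh f(\xi)=\wt f(i\xi)$ & Fourier transform\\
$[f]_p=\sup_{\xi}\jp{\xi}^{d+2}|\wt f(p+i\xi)|$ & weighted norm, for $p\in\R^d$\\
$u(t)$ and $\|\cdot\|_m$ & the snapshot $u(\cdot,t)$, and the norm of $L^m(\R^d)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Identification of the interaction kernel}\label{sec:main}

\subsection{Admissible kernels and solutions}
Fix $d\ge1$, $R,T,t_0>0$ and $\kappa\ge1$.

\begin{assumption}[Admissible pairs]\label{ass}
The pair $(K,u)$ has the following properties.
\begin{itemize}
\item $K$ is an $\R^d$-valued measure and a distributional gradient. It is supported in $\{|x|\le R\}$ and has total variation at most $\kappa$.
\item $|K*u|\le\kappa$ for $0<t\le T$, and $u$ solves \eqref{eq:MFE} in the sense that $u(t)$ is the law of a weak solution of
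\begin{equation}\label{eq:SDE}
d\overline X_t=-(K*u)(\overline X_t,t)\,dt+\sqrt2\,dW_t .
\end{equation}
\item The initial law satisfies $\wt u_0(p)\le\kappa e^{t_0|p|^2}$ for all $p\in\R^d$.
\end{itemize}
\end{assumption}

The number $\kappa$ can be arbitrarily large. The force $K*u$ is bounded if either $K$ or $u$ is bounded. A compactly supported $u_0$ satisfies the last condition for every $t_0>0$, with a suitable $\kappa$.

In Laplace variables the equation reads
\begin{equation}\label{eq:lap}
\partial_t\wt u(\zeta)=\zeta^2\wt u(\zeta)-(2\pi)^{-d}\int_{\R^d}\zeta\cdot\wt K(\zeta')\,\wt u(\zeta')\,\wt u(\zeta-\zeta')\,d\im\zeta' ,
\end{equation}
where $\re\zeta'$ is any fixed vector. We will often use that $|\wt K(\zeta)|\le\kappa e^{R|\re\zeta|}$ and that $\jp{\cdot}^{-a}*\jp{\cdot}^{-a}\le C\jp{\cdot}^{-a}$ for $a=d+1,d+2$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}[Bounds on the solution]\label{lem:reg}
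Let $(K,u)$ be admissible and let $0<t_*<T$.
\begin{itemize}
\item[(a)] For $0\le t\le T$ we have $|\log\wt u(p,t)-\log\wt u_0(p)-t|p|^2|\le\kappa T|p|$. Moreover, for $k\ge j\ge1$,
\begin{gather}
e^{t|p|^2-C|p|}\le\wt u(p,t)\le Ce^{(t+t_0)|p|^2+C|p|},\label{eq:size}\\
\wt u(p/k,t)^k\le e^{C|p|-(1/j-1/k)t|p|^2}\,\wt u(p/j,t)^j .\label{eq:gap}
\end{gather}
\item[(b)] For $t_*\le t\le T$ we have $[u(t)]_p\le Ce^{C|p|}\wt u(p,t)$.
\item[(c)] For $t_*\le t\le T$ we have $|\wh u(\xi,t)|\le Ce^{-c|\xi|}$. There is an open rectangle $\mathcal O\subset\CC$ containing $[t_*,T]$, depending only on the parameters, such that $t\mapsto\wt u(p+i\xi,t)$ extends holomorphically to $\mathcal O$ for $|p|\le1$. The extension satisfies $[u(t)]_p\le C$.
\end{itemize}
\end{lemma}

\subsection{Identifiability and stability}
We consider two sets $\mathcal S$ of observation times.
\begin{itemize}
\item[(S1)] \emph{One snapshot:} $\mathcal S=\{T\}$ and $t_0<T$. In this case we put $t_1=T$.
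\item[(S2)] \emph{Two snapshots:} $\mathcal S=\{t_1,T\}$ with $0<t_1<T$, and $t_0$ is arbitrary.
\end{itemize}

\begin{theorem}[Identifiability]\label{thm:id}
Let $(K_1,u_1)$ and $(K_2,u_2)$ be admissible, with possibly different initial laws, and assume {\rm(S1)} or {\rm(S2)}. If for each $t\in\mathcal S$ the snapshots $u_1(t)$ and $u_2(t)$ agree on a nonempty open set, then $K_1=K_2$ and $u_1(t)=u_2(t)$ for all $t\in[0,T]$.
\end{theorem}

\begin{theorem}[Stability]\label{thm:stab}
Let $(K_1,u_1)$ and $(K_2,u_2)$ be admissible and assume {\rm(S1)} or {\rm(S2)}. Suppose that $\|u_1(t)-u_2(t)\|_1\le\eps$ for $t\in\mathcal S$, where $0<\eps<e^{-e}$. Put $\ell_\eps=\log\frac1\eps\big/\log\log\frac1\eps$. Then
\begin{equation}\label{eq:stabF}
|\wh K_1(\xi)-\wh K_2(\xi)|\le Ce^{-c\ell_\eps}\qquad\text{for }|\xi|\le c\ell_\eps .
\end{equation}
If in addition $\|K_j\|_{H^s}\le\kappa$ for $j=1,2$ and some $s>0$, then
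\begin{equation}\label{eq:stab}
\|K_1-K_2\|_2\le C\ell_\eps^{-s}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
We may assume that $\eps$ is small. Put $V=K_1-K_2$ and $\rho^2=\log\frac1\eps\big/(6(T+t_0))$. By the Cauchy--Schwarz inequality and \eqref{eq:size},
\begin{equation}\label{eq:data}
\int e^{p\cdot x}|u_1-u_2|(x,t)\,dx\le C\eps^{1/2}e^{3(T+t_0)|p|^2}\le C\qquad\text{for }|p|\le\rho,\ t\in\mathcal S .
\end{equation}
Propositions \ref{prop:quad} and \ref{prop:inv} below show that \eqref{eq:data} implies
\begin{equation}\label{eq:main}
|\wt V(p)|\le Ce^{-c_0|p|^2}\qquad\text{for real }p\text{ with }|p|\le2r,
\end{equation}
where $r=c\rho$ and $c_0>0$ depends only on the parameters.

It remains to pass from real to imaginary arguments. Let $\omega$ be a unit vector and let $g(w)$ be a component of $\wt V(w\omega)$, $w\in\CC$. Its $j$-th Taylor coefficient is at most $2\kappa R^j/j!$ in modulus. So its Taylor polynomial $P$ of degree $k-1$ satisfies
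\[
|g(w)-P(w)|\le4\kappa(eR|w|/k)^k\qquad\text{for }|w|\le k/(2eR).
\]
Choose $k=\lfloor c_0r^2/(4\log r)\rfloor$ and $r'=k/(22e^2R)$. Both are comparable to $\ell_\eps$, and $2r\le r'\le r^3/11$ for small $\eps$. By Bernstein's bound for a polynomial outside an interval, for $|w|\le r'$,
\begin{align*}
|P(w)|\le\Big(\frac{11r'}{r}\Big)^k\max_{[r,2r]}|P|
&\le C\Big(\frac{11r'}{r}\Big)^k\Big[e^{-c_0r^2}+\Big(\frac{2eRr}{k}\Big)^k\Big]\\
&\le C\big(e^{-c_0r^2/2}+e^{-k}\big).
\end{align*}
Thus $|g|\le Ce^{-k}$ on the disc $|w|\le r'$, which gives \eqref{eq:stabF}. Splitting the integral of $|\wh V|^2$ at $|\xi|=c\ell_\eps$ gives \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
The snapshots are real analytic by Lemma \ref{lem:reg}(c), so they agree everywhere. Letting $\eps\to0$ in \eqref{eq:stabF} gives $K_1=K_2=:K$. The difference $w=u_1-u_2$ then solves
\[
\partial_tw-\Delta w=\nabla\cdot[w\,(K*u_1)+u_2\,(K*w)].
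\]
On $[t_*,T]$, Lemma \ref{lem:reg}(c) shows that $w\in L^2_tH^2_x\cap H^1_tL^2_x$ and that $\|\partial_tw-\Delta w\|_2\le C\|w\|_{H^1}$. By the backward uniqueness theorem of Lions and Malgrange \cite{LM}, a function with these two properties that vanishes at time $T$ vanishes on $[t_*,T]$. Finally, $t_*$ is arbitrary and $u_j(t)\to u_j(0)$ weakly as $t\to0$.
\end{proof}

\begin{remark}[Unknown time and viscosity]
If $u_0$ has compact support, Lemma \ref{lem:reg}(a) gives $T=\lim_{|p|\to\infty}|p|^{-2}\log\wt u(p,T)$. In the original units, one snapshot therefore determines $\nu T$, $K/\nu$ and $u_0$. By scaling, it cannot determine more.
\end{remark}

\section{Recovery of the kernel from the tails}\label{sec:tails}
This section proves that \eqref{eq:data} implies \eqref{eq:main}. The central object is the quadratic expression
\begin{equation}\label{eq:Q}
Q_K[f](\zeta)=-(2\pi)^{-d}\int_{\R^d}\frac{\zeta\cdot\wt K(\zeta/2+i\eta)}{2(\zeta^2/4+|\eta|^2)}\,\wt f(\zeta/2-i\eta)\,\wt f(\zeta/2+i\eta)\,d\eta .
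\end{equation}
It is linear in $K$, and it is holomorphic on $\{\re\zeta^2>0\}$ when $[f]_p$ is locally bounded in $p$. For real $q,\xi$ with $|q|\ge1$ and $|\xi|\le|q|$, the definition gives
\begin{align}
|Q_K[f](2q+i\xi)|&\le Ce^{R|q|}[f]_q^2,\label{eq:Q1}\\
|Q_K[f](2q)-Q_K[g](2q)|&\le Ce^{R|q|}\big([f]_q+[g]_q\big)\sup_\eta|(\wt f-\wt g)(q+i\eta)|.\label{eq:Q2}
\end{align}

\subsection{A normal form at spatial infinity}
Fix a unit vector $\omega\in\R^d$; all bounds will be uniform in $\omega$. We write $\lambda=\sigma+iy$ with $\sigma>0$. Let $\mathcal T_k$ be the set of $\bz=(\zeta_1,\dots,\zeta_k)\in(\CC^d)^k$ such that
\[
\zeta_1+\dots+\zeta_k=\lambda\omega,\qquad \re\zeta_j=\theta_j\sigma\omega
\]
for some such $\lambda$ and some weights $\theta_j>0$. To remove a term of degree $k$ from \eqref{eq:lap} one has to divide by
\[
D_k(\bz)=\lambda^2-(\zeta_1^2+\dots+\zeta_k^2).
\]
Restricting the total frequency to the line $\CC\omega$ makes this possible at every order.

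\begin{lemma}[Absence of resonances]\label{lem:div}
Let $k\ge2$ and $\theta_*>0$. If $\bz\in\mathcal T_k$ has $\min_j\theta_j\ge\theta_*$, then $|D_k(\bz)|\ge c(k,\theta_*)\,\sigma|\bz|$.
\end{lemma}

\begin{proof}
On $\mathcal T_k$, the divisor $D_k$ is the complexification of the quadratic form
\[
F(\bm x)=\Big(\sum_j\omega\cdot x_j\Big)^2-\sum_j|x_j|^2,\qquad \bm x\in(\R^d)^k .
\]
Its eigenvalues are $k-1$, which is simple, and $-1$. At $\bm a=\re\bz$ we have $v^2:=F(\bm a)=\sigma^2(1-\sum\theta_j^2)\ge\theta_*\sigma^2$. Hence $F$ is negative definite on the $F$-orthogonal complement of $\bm a$, uniformly in the weights by compactness. Write $\im\bz=\beta\bm a+\bm b$ with $\bm b$ in this complement, and put $w^2=-F(\bm b)\ge c(k,\theta_*)|\bm b|^2$, with $v,w\ge0$. Then
\[
D_k=(1+i\beta)^2v^2+w^2=\big(v+i(\beta v+w)\big)\big(v+i(\beta v-w)\big).
\]
Therefore $|D_k|\ge v\,(v^2+\beta^2v^2+w^2)^{1/2}$, and the claim follows.
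\end{proof}

Define functions $m_k,g_k$ on $\mathcal T_k$ by $m_1=1$, $g_1=0$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
g_{k+1}(\bz)&=-\sum_{j=1}^k(\zeta_j+\zeta_{k+1})\cdot\wt K(\zeta_{k+1})\;m_k(\zeta_1,\dots,\zeta_j+\zeta_{k+1},\dots,\zeta_k),\\
m_{k+1}&=g_{k+1}/D_{k+1}.
\end{aligned}
\end{equation}
Merging two frequencies does not decrease the smallest weight. So, by induction and Lemma \ref{lem:div},
\begin{equation}\label{eq:symb}
|m_k|+\frac{|g_k|}{\sigma|\bz|}\le C(k,\theta_*)\,\sigma^{1-k}e^{(k-1)R\sigma}\qquad\text{if }\min_j\theta_j\ge\theta_* .
\end{equation}
For a function $m$ on $\mathcal T_k$ set
\[
I_k(m)(\lambda,t)=(2\pi)^{-(k-1)d}\int m(\bz)\prod_{j=1}^k\wt u(\zeta_j,t)\,d\xi_1\cdots d\xi_{k-1},\qquad
\zeta_j=\frac{\lambda\omega}{k}+i\xi_j,\quad\sum_{j=1}^k\xi_j=0 .
\]
In particular, $I_1(m_1)=\wt u(\lambda\omega,t)$ and $I_2(m_2)=Q_K[u(t)](\lambda\omega)$.

\begin{proposition}[Normal form]\label{prop:nf}
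Let $(K,u)$ be admissible and put $J_n=\sum_{k=1}^nI_k(m_k)$. For $0<t\le T$ the function $J_n$ is holomorphic in $\{\re\lambda>0\}$, and
\begin{equation}\label{eq:nf}
(\partial_t-\lambda^2)J_n=I_{n+1}(g_{n+1}).
\end{equation}
For $\sigma\ge1$ and $t_*\le t\le T$,
\begin{equation}\label{eq:Ik}
|I_k(m_k)|+|I_k(g_k)|\le C_ke^{C_k\sigma}\jp{y}^{-2}\,\wt u(\sigma\omega/k,t)^k .
\end{equation}
Moreover, $J_n(1+iy,\cdot)$ extends holomorphically to $\mathcal O$, where it is bounded by $C_n\jp{y}^{-2}$.
\end{proposition}

\begin{proof}
We have $|\bz|\le C_k\jp{\sigma}\prod_j\jp{\im\zeta_j}$. By \eqref{eq:symb}, for $\sigma\ge1$ both integrands in \eqref{eq:Ik} are at most
\[
C_ke^{C_k\sigma}[u(t)]_{\sigma\omega/k}^k\prod_j\jp{\im\zeta_j}^{-d-1}.
\]
Since $\sum_j\im\zeta_j=y\omega$, the last product has integral at most $C_k\jp{y}^{-d-1}$. Lemma \ref{lem:reg}(b) gives \eqref{eq:Ik}, and Lemma \ref{lem:reg}(c) gives the extension to $\mathcal O$. A majorant of the same form holds locally uniformly in $\sigma>0$ and in the weights. This proves holomorphy in $\lambda$ and justifies the operations below.

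Differentiate $I_k(m_k)$ in time by \eqref{eq:lap}, with $\re\zeta'=\re\zeta_j/2$ in the $j$-th factor. The linear terms give $I_k((\lambda^2-D_k)m_k)=\lambda^2I_k(m_k)-I_k(g_k)$. The nonlinear term in the $j$-th factor gives the integral of the $j$-th summand in \eqref{eq:rec}, taken with weights $\theta_j=\theta_{k+1}=1/(2k)$ and all other weights $1/k$. The integrand is holomorphic in the variables $\omega\cdot\zeta_1,\dots,\omega\cdot\zeta_k$ as long as the weights are positive. By Cauchy's theorem we can move all weights to $1/(k+1)$. Hence
\[
(\partial_t-\lambda^2)I_k(m_k)=I_{k+1}(g_{k+1})-I_k(g_k),
\]
and summation over $k$ gives \eqref{eq:nf}.
\end{proof}

\subsection{The snapshots determine the quadratic term}
Let $(K_1,u_1)$ and $(K_2,u_2)$ be admissible and satisfy \eqref{eq:data}. For $n\ge2$, let $J$ be the difference of their normal forms $J_n$, and put $E=(\partial_t-\lambda^2)J$. For $0<t,t'\le T$,
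\begin{equation}\label{eq:duh}
J(\lambda,t)=e^{(t-t')\lambda^2}J(\lambda,t')+\int_{t'}^te^{(t-r)\lambda^2}E(\lambda,r)\,dr .
\end{equation}
The following uncertainty principle is the only place where we use $t_0<T$. It is essential that the constant in its exponent does not depend on $n$.

\begin{lemma}[Uncertainty principle]\label{lem:hardy}
Under {\rm(S1)}, we have $|J(\sigma,T)|\le C_ne^{C\sigma^2/n}$ for $2\le\sigma\le c_n\rho$.
\end{lemma}

\begin{proof}
We may assume $\rho\ge2$. Let $h=(T-t_0)/8$ and take $t_*=h$. By \eqref{eq:nf}, \eqref{eq:Ik} and \eqref{eq:size}, for $\sigma\ge1$ and $h\le t\le T$,
\begin{equation}\label{eq:JE}
|J(\lambda,t)|\le C_ne^{2T\sigma^2}\jp{y}^{-2},\qquad |E(\lambda,t)|\le C_ne^{2T\sigma^2/n}\jp{y}^{-2}.
\end{equation}
At time $T$ the linear term of $J$ is bounded by \eqref{eq:data}. The terms of degree $k\ge2$ grow with exponent at most $(T+t_0)/2=T-4h$. Thus
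\begin{equation}\label{eq:JT}
|J(\sigma,T)|\le C_ne^{(T-3h)\sigma^2}\qquad\text{for }1\le\sigma\le\rho .
\end{equation}

\emph{Step 1: early times.} Fix $t\in[2h,3h]$. Formula \eqref{eq:duh} with $t'=T$, together with \eqref{eq:JE} and \eqref{eq:JT}, gives
\begin{equation}\label{eq:real}
|J(\sigma,t)|\le C_ne^{2T\sigma^2/n}\qquad\text{for }1\le\sigma\le\rho .
\end{equation}
Let $\beta=(1+2T/h)^{1/2}$. If $|y|\ge\beta\sigma$, then $(t-h)\re\lambda^2\le-2T\sigma^2$. So \eqref{eq:duh} with $t'=h$ gives
\begin{equation}\label{eq:steep}
|J(\lambda,t)|\le C_ne^{2T\sigma^2/n}\jp{y}^{-2}\qquad\text{for }\sigma\ge1,\ |y|\ge\beta\sigma .
\end{equation}
Between these two regions lies the trapezoid $\{1\le\sigma\le\rho,\ 0\le y\le\beta\sigma\}$. It is contained in a sector of opening $\alpha=\arctan\beta<\pi/2$. Fix $b\in(2,\pi/\alpha)$. For $a\in\{2,b\}$, the harmonic function $H_a(\lambda)=\re\big((e^{-i\alpha/2}\lambda)^a\big)$ satisfies
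\[
\cos(a\alpha/2)\,|\lambda|^a\le H_a(\lambda)\le|\lambda|^a
\]
in this sector, and the cosine is positive. We claim that on the trapezoid
\[
\log|J(\lambda,t)|\le C_n+Cn^{-1}H_2(\lambda)+C\rho^{2-b}H_b(\lambda).
\]
This holds on the lower side by \eqref{eq:real}, on the upper side by \eqref{eq:steep}, and on the two vertical sides by \eqref{eq:JE}. It holds inside by the maximum principle. The same argument applies for $y\le0$.

Put $\rho_n=n^{-1/(b-2)}\rho$. For $\sigma\le\rho_n$ we have $\rho^{2-b}\sigma^b\le\sigma^2/n$. Also $\jp{y}^2\le C_ne^{\sigma^2/n}$ when $|y|\le\beta\sigma$. Together with \eqref{eq:steep}, this yields
\begin{equation}\label{eq:early}
|J(\lambda,t)|\le C_ne^{C\sigma^2/n}\jp{y}^{-2}\qquad\text{for }1\le\sigma\le\rho_n,\ y\in\R,\ t\in[2h,3h].
\end{equation}

\emph{Step 2: return to time $T$.} For $x\in\R$ define
\[
Z(x,t)=\frac1{2\pi}\int_\R e^{-(\sigma+iy)x}J(\sigma+iy,t)\,dy .
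\]
For $t\in[h,T]$ this does not depend on $\sigma\ge1$, by \eqref{eq:JE} and Cauchy's theorem. By \eqref{eq:early},
\[
|Z(x,t)|\le C_ne^{C\sigma^2/n-\sigma x}\qquad\text{for }t\in[2h,3h],\ 1\le\sigma\le\rho_n .
\]
Taking $\sigma=1$ and using Proposition \ref{prop:nf}, we see that $Z(x,\cdot)$ is holomorphic on $\mathcal O$ and bounded there by $C_ne^{-x}$. By the two-constants theorem there is $\vartheta\in(0,1)$, depending only on $\mathcal O$, $h$ and $T$, such that
\[
|f(T)|\le\Big(\sup_{[2h,3h]}|f|\Big)^{\vartheta}\Big(\sup_{\mathcal O}|f|\Big)^{1-\vartheta}
\]
for every bounded holomorphic $f$ on $\mathcal O$. In particular $\vartheta$ does not depend on $n$. Apply this to $Z(x,\cdot)$ and put $\sigma'=\vartheta\sigma+1-\vartheta$, so that $\sigma\le\sigma'/\vartheta$. We obtain
\[
|Z(x,T)|\le C_ne^{C\sigma'^2/n-\sigma'x}\qquad\text{for }x\in\R,\ 1\le\sigma'\le\vartheta\rho_n .
\]
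Now let $2\le\sigma\le\vartheta\rho_n/2$. Use $\sigma'=\sigma+1$ for $x>0$ and $\sigma'=\sigma-1$ for $x<0$. Then $\int e^{\sigma x}|Z(x,T)|\,dx\le C_ne^{C\sigma^2/n}$. By Fourier inversion, $J(\sigma,T)=\int e^{\sigma x}Z(x,T)\,dx$, and the lemma follows.
\end{proof}

\begin{proposition}[The quadratic terms agree]\label{prop:quad}
Assume {\rm(S1)} or {\rm(S2)}, and \eqref{eq:data}. Then $V=K_1-K_2$ satisfies
\[
|Q_V[u_1(t_1)](2q)|\le Ce^{-\gamma|q|^2}\,\wt u_1(q,t_1)^2\qquad\text{for real }q\text{ with }1\le|q|\le c\rho .
\]
\end{proposition}

\begin{proof}
Write $\mu_j=u_j(t_1)$, take $\omega=q/|q|$ and $\sigma=2|q|\le\rho$. Call a quantity \emph{small} if its modulus is at most $Ce^{-\gamma|q|^2}\wt\mu_1(q)^2$. We have $\wt\mu_1(q)\ge e^{t_1|q|^2-C|q|}$ by \eqref{eq:size}. Hence constants and $e^{C|q|}\wt\mu_1(q)$ are small, and \eqref{eq:data} gives $\wt\mu_2(q)\le C\wt\mu_1(q)$. By \eqref{eq:Ik} and Lemma \ref{lem:reg}(a), both solutions satisfy, at $\lambda=\sigma$ and for $k\ge2$, $t_1\le t\le T$,
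\begin{equation}\label{eq:rel}
|I_k(m_k)|+|I_k(g_k)|\le C_k\exp\Big(C_k|q|-\Big(2-\frac4k\Big)t|q|^2+2(t-t_1)|q|^2\Big)\,\wt\mu_1(q)^2 .
\end{equation}
Fix $n$ and consider the terms of $J(\sigma,t_1)$. The linear term is small by \eqref{eq:data}. The terms of degree $k\ge3$ are small by \eqref{eq:rel}. The quadratic term is
\[
Q_V[\mu_1](2q)+\big(Q_{K_2}[\mu_1]-Q_{K_2}[\mu_2]\big)(2q),
\]
and the second summand is small by \eqref{eq:Q2}, Lemma \ref{lem:reg}(b) and \eqref{eq:data}. It therefore suffices to show that $J(\sigma,t_1)$ is small for one fixed $n\ge2$.

Under (S1), choose $n$ so large that Lemma \ref{lem:hardy} gives $|J(\sigma,T)|\le Ce^{T|q|^2}$. This is small because $\wt\mu_1(q)^2\ge e^{2T|q|^2-C|q|}$.

Under (S2), choose $n=2$. By \eqref{eq:duh},
\[
J(\sigma,t_1)=e^{-4(T-t_1)|q|^2}J(\sigma,T)-\int_{t_1}^Te^{-4(t-t_1)|q|^2}E(\sigma,t)\,dt .
\]
The first term is small by \eqref{eq:data} and \eqref{eq:rel} with $k=2$. The integral is small by \eqref{eq:rel} with $k=3$.
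\end{proof}

\subsection{The quadratic term determines the kernel}
The next result takes the place of a coercivity condition. It requires no lower bound on $|\wh u|$. Instead we use that exponentially tilted snapshots are positive and vary slowly on the length scale $1/|p|$.

\begin{proposition}[Inversion of the quadratic term]\label{prop:inv}
Let $(K,u)$ be admissible and let $V$ be the difference of two kernels as in Assumption \ref{ass}. Suppose that, for some $\rho'>0$,
\begin{equation}\label{eq:hyp}
|Q_V[u(t_1)](2q)|\le Ce^{-\gamma|q|^2}\,\wt u(q,t_1)^2\qquad\text{for real }q\text{ with }1\le|q|\le\rho' .
\end{equation}
Then $|\wt V(p)|\le Ce^{-c|p|^2}$ for real $p$ with $|p|\le\rho'/2$. The constants do not depend on $\rho'$.
\end{proposition}

\begin{proof}
Let $\delta\in(0,1/6]$ be a small constant, to be restricted in Steps 2 and 4, and put $M=\delta|p|$. We may assume $M\ge1$. Call a quantity \emph{negligible} if its modulus is at most $Ce^{-c|p|^2}$, where $C$ and $c$ may depend on $\delta$. Multiplication by $e^{C|p|}$ preserves this property.

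\emph{Step 1: reduction to a Gaussian mixture.} Let $a=t_1/2$ and $\mu=G_a*u(a)$. Then $[\mu]_q\le C\wt\mu(q)$, and $\wt\mu(q)$ differs from $\wt u(q,t_1)$ by a factor of at most $e^{C|q|}$. Integrate \eqref{eq:lap} from $a$ to $t_1$ with $\re\zeta'=q/2$. By Lemma \ref{lem:reg}(a),(b),
\begin{align*}
\sup_\xi|\wt u(q+i\xi,t_1)-\wt\mu(q+i\xi)|
&\le Ce^{C|q|}\int_a^{t_1}e^{(t_1-t)|q|^2}\wt u(q/2,t)^2\,dt\\
&\le Ce^{C|q|-a|q|^2/2}\,\wt\mu(q).
\end{align*}
In view of \eqref{eq:Q2}, the hypothesis \eqref{eq:hyp} holds with $\mu$ in place of $u(t_1)$ and a smaller $\gamma$, which we now fix.

\emph{Step 2: complex arguments.} The function $\log\wt\mu$ is convex and $|\log\wt\mu(q)|\le C\jp{q}^2$. Hence $|\nabla\log\wt\mu(q)|\le C\jp{q}$. For a unit vector $\omega$, consider
\[
f(z)=Q_V[\mu](2p+z\omega)/\wt\mu(p)^2,\qquad z\in\CC,\ |z|\le3M .
\]
Here $q=p+\frac12(\re z)\omega$ satisfies $\frac34|p|\le|q|\le\frac54|p|$ and $|\im z|\le|q|$. By \eqref{eq:Q1},
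\[
|f(z)|\le Ce^{C|p|+C'\delta|p|^2},
\]
with $C'$ independent of $\delta$. For real $z$, Step 1 improves this bound by the factor $e^{-\gamma|p|^2/2}$. In the upper half of the disc, the harmonic measure of the diameter at $iy$, $0\le y\le M$, is at least $1-\frac4\pi\arctan\frac13>\frac12$. We require $C'\delta\le\gamma/8$. The two-constants theorem then shows that
\begin{equation}\label{eq:Fsmall}
F(\xi):=Q_V[\mu](2p+i\xi)/\wt\mu(p)^2\quad\text{is negligible, uniformly for }|\xi|\le M .
\end{equation}

\emph{Step 3: a representation of $F$.} Write $V=\nabla\Psi$. If $d\ge2$, we take $\Psi=0$ for $|x|>R$; then $\|\Psi\|_1\le C$ by the Poincar\'e inequality. If $d=1$, we take the bounded primitive that vanishes for $x\operatorname{sign}p>R$. In both cases
\begin{equation}\label{eq:Psi}
\int|\Psi(z)|e^{p\cdot z+|p||z|/2}\,dz\le Ce^{2R|p|},\qquad \wt V(\zeta)=-\zeta\wt\Psi(\zeta)\quad\text{for }\re\zeta=p .
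\end{equation}
Define
\[
A=\frac{e^{p\cdot x}\mu}{\wt\mu(p)},\qquad B=(e^{p\cdot x}\Psi)*A,\qquad P_z(x)=A(x-z/2)\,B(x+z/2),\quad z\in\R^d .
\]
For $|\xi|\le M$ put $w=p+i\xi/2$. Then \eqref{eq:Q} becomes
\[
F(\xi)=(2\pi)^{-d}\int\frac{w^2+iw\cdot\eta}{w^2+|\eta|^2}\,\wh A(\xi/2-\eta)\,\wh B(\xi/2+\eta)\,d\eta .
\]
The fraction equals $\int Y_w(z)e^{-i\eta\cdot z}dz$, where $Y_w=\int_0^\infty e^{-rw^2}(w^2G_r+w\cdot\nabla G_r)\,dr$. Consequently
\begin{equation}\label{eq:rep}
F(\xi)=\int Y_w(z)\,\wh P_z(\xi)\,dz,\qquad \int Y_w(z)\,dz=1 .
\end{equation}
Since $\re w^2\ge\frac34|p|^2$ and $|w|^2\le2|p|^2$, we have
\[
|Y_w(z)|\le|p|^dY(|p|z),\qquad Y=2\int_0^\infty e^{-3r/4}\big(G_r+|\nabla G_r|\big)\,dr .
\]
The integral of $(G_r+|\nabla G_r|)e^{|z|/2}$ is at most $C(1+r^{-1/2})e^{r/2}$, so $\int Ye^{|z|/2}dz<\infty$. Hence
\begin{equation}\label{eq:Y}
\int|p|^dY(|p|z)\,\big(e^{M|z|}-1\big)\,dz\le C''\delta,
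\end{equation}
where $C''$ depends only on $d$.

\emph{Step 4: the product $P_0=AB$ is negligible.} We have $A=G_a*\pi$ for a probability measure $\pi$. Thus $|\wh A(\xi)|\le e^{-a|\xi|^2}$, and by \eqref{eq:Psi},
\[
\|B\|_2\le Ce^{C|p|},\qquad |\wh P_0(\xi)|\le Ce^{C|p|-a|\xi|^2/2}.
\]
Below, $\tau$ denotes positive negligible numbers that do not depend on $x$ or $z$. The last bound gives
\begin{equation}\label{eq:band}
\|\wh P_0\|_{L^2(|\xi|>M)}\le\tau,\qquad \|\nabla P_0\|_2\le M\|P_0\|_2+\tau .
\end{equation}
Next, $|\nabla G_a(x)|=|x|G_a(x)/(2a)$ is at most $MG_a(x)$ for $|x|\le2aM$, and it is negligible elsewhere. Since $\pi$ is a probability measure, $|\nabla A|\le M(A+\tau)$. Integrating along segments, we get
\begin{equation}\label{eq:harnack}
|A(x-z)-A(x)|\le\big(e^{M|z|}-1\big)\big(A(x)+\tau\big).
\end{equation}
Translate $P_z-P_0$ by $z/2$ and use \eqref{eq:band} and \eqref{eq:harnack}:
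\begin{align*}
\|P_z-P_0\|_2&\le\|(A(\cdot-z)-A)B\|_2+\|P_0-P_0(\cdot-z/2)\|_2\\
&\le2\big(e^{M|z|}-1\big)\big(\|P_0\|_2+\tau\big).
\end{align*}
By \eqref{eq:rep}, \eqref{eq:Y}, Minkowski's inequality and Plancherel's theorem,
\[
\|F-\wh P_0\|_{L^2(|\xi|\le M)}\le2C''\delta\,\|\wh P_0\|_2+\tau .
\]
We require $2C''\delta\le1/2$. Then \eqref{eq:Fsmall} and \eqref{eq:band} give $\|\wh P_0\|_2\le\frac12\|\wh P_0\|_2+\tau$. So $\|AB\|_2$ is negligible.

\emph{Step 5: removal of the factor $A$.} By \eqref{eq:harnack} and \eqref{eq:Psi}, we have $|B|\le Ce^{C|p|}(A+\tau)$ pointwise. Therefore
\[
\|B\|_4^2\le Ce^{C|p|}\big(\|AB\|_2+\tau\|B\|_2\big),
\]
and $\|B\|_4$ is negligible. By Jensen's inequality, for each coordinate vector $e_j$,
\[
\exp\int|x_j|A\,dx\le\frac{\wt\mu(p+e_j)+\wt\mu(p-e_j)}{\wt\mu(p)}\le2e^{C|p|}.
\]
With \eqref{eq:Psi} this gives $\int|x||B|\,dx\le Ce^{C|p|}$. Thus, for every $r>0$,
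\[
\|B\|_1\le Cr^{3d/4}\|B\|_4+Cr^{-1}e^{C|p|}.
\]
The choice $r=e^{c'|p|^2}$ with a small $c'>0$ shows that $\|B\|_1$ is negligible. Since $\wt V(p)=-p\int B\,dx$, the proof is complete.
\end{proof}

\section{Convergence in sample size and mesh size}\label{sec:rates}
By \eqref{eq:size}, admissible solutions have uniformly bounded first moments. So the difference $w$ of two snapshots satisfies $\|w\|_1\le Cr^{d/2}\|w\|_2+C/r$ for all $r>0$, that is,
\begin{equation}\label{eq:L1L2}
\|w\|_1\le C\|w\|_2^{2/(d+2)} .
\end{equation}

\subsection{Particle data}
Let $s>0$ and $0<t_0<T$. Let $\Theta$ be the set of pairs $(K,u_0)$ in which $K$ is a gradient field supported in $\{|x|\le R\}$ with $\|K\|_\infty+\|K\|_{H^s}\le\kappa$, and $u_0$ is as in Assumption \ref{ass}. For bounded measurable $K$, both \eqref{eq:IPS} and \eqref{eq:SDE} have weak solutions that are unique in law \cite{La}. The resulting pairs $(K,u)$ are admissible, with a larger $\kappa$. We consider two models for $X^1,\dots,X^N$: the interacting system \eqref{eq:IPS}, and $N$ independent copies of \eqref{eq:SDE}.

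\begin{theorem}[Minimax rate]\label{thm:rate}
Let $r_N=(\log\log N/\log N)^s$. In either model the following holds for large $N$.
\begin{itemize}
\item[(a)] There is an estimator $K_N$, depending only on $\mu_N=\frac1N\sum_i\delta_{X^i_T}$, such that $\sup_\Theta\E\|K_N-K\|_2\le Cr_N$.
\item[(b)] Every estimator $K_N$ based on the labeled trajectories $(X^i_t)_{i\le N,\,0\le t\le T}$ satisfies $\sup_\Theta\E\|K_N-K\|_2\ge cr_N$. This remains true if $\Theta$ is restricted to radial kernels and to $u_0=G_{t_0}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We first compare the two models by the entropy method of Jabin and Wang \cite{JW}. Let $\mathcal H(t)$ be the relative entropy of the interacting law on $[0,t]$ with respect to the independent one. Put
\[
\Gamma_i(t)=\frac1N\sum_{j\ne i}K(X^i_t-X^j_t)-(K*u)(X^i_t,t).
\]
By Girsanov's theorem, $\mathcal H(t)=\frac14\sum_i\int_0^t\E|\Gamma_i(r)|^2dr$, with expectation under the interacting law. Under the independent law, Hoeffding's inequality conditional on $X^i_t$ gives $\E\exp(cN|\Gamma_i(t)|^2)\le C$. The entropy inequality then gives $N\E|\Gamma_i(t)|^2\le C(1+\mathcal H(t))$ under the interacting law. By Gronwall's lemma, $\mathcal H(T)\le C$. Exchangeability, superadditivity of entropy and Pinsker's inequality show that the law of $(X^1_T,X^2_T)$ is within $CN^{-1/2}$ of $u(T)^{\otimes2}$ in total variation. In both models it follows that $\E|\wh\mu_N(\xi)-\wh u(\xi,T)|^2\le CN^{-1/2}$ for all $\xi$. Hence
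\[
\E\|\mu_N-u(T)\|_{H^{-d}}^2\le CN^{-1/2}.
\]

The snapshots generated by $\Theta$ have uniformly bounded and uniformly Lipschitz Fourier transforms, so they form a totally bounded subset of $H^{-d}$. Choose a finite subset of $\Theta$ whose snapshots form an $N^{-1}$-net. Let $K_N$ be the kernel of a member whose snapshot $v$ is closest to $\mu_N$ in $H^{-d}$. Outside an event of probability $CN^{-1/4}$, we have $\|v-u(T)\|_{H^{-d}}\le3N^{-1/8}$. Both snapshots are bounded in $H^d$ by Lemma \ref{lem:reg}(c). Interpolation and \eqref{eq:L1L2} give $\|v-u(T)\|_1\le CN^{-c}$, and Theorem \ref{thm:stab} gives $\|K_N-K\|_2\le Cr_N$. The exceptional event contributes at most $CN^{-1/4}$ to the risk.

(b) Fix a nonzero $\chi\in C_c^\infty(0,1)$ and a small $\delta>0$. For an integer $k$, let $K=\nabla\Psi$ with
\[
\Psi(x)=\delta k^{-s-1}\sum_{j=1}^{2k}a_j\,\chi\big(4k|x|/R-2k-j+1\big).
\]
Impose the $k$ linear conditions $\int|x|^{2i}\Psi\,dx=0$, $0\le i<k$. Choose $(a_j)$ as an extreme point of the resulting section of the cube $[-1,1]^{2k}$. At least $k$ of its coordinates equal $\pm1$. The summands have disjoint supports in $\{R/2<|x|<R\}$, so
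\[
\|K\|_2\ge c\delta k^{-s},\qquad\|K\|_\infty\le C\delta k^{-s},\qquad\|K\|_{H^s}\le C\delta .
\]
The last bound follows by interpolation between integer orders. We fix $\delta$ so that $(K,G_{t_0})\in\Theta$, and compare this pair with $(0,G_{t_0})$, whose solution is $U(t)=G_{t_0+t}$.

Since $\Psi$ is radial, all its moments of degree less than $2k$ vanish. Thus $|\wh K(\xi)|\le C|\xi|(R|\xi|)^{2k}/(2k)!$, and
\[
\|K*U(t)\|_\infty\le\int|\wh K(\xi)|e^{-t_0|\xi|^2}d\xi\le C^k\frac{k!}{(2k)!}\le(C/k)^k=:\beta_k .
\]
Let $u$ be the solution for $(K,G_{t_0})$. Duhamel's formula gives
\[
\|u(t)-U(t)\|_1\le C\int_0^t(t-r)^{-1/2}\big(\beta_k+\kappa\|u(r)-U(r)\|_1\big)\,dr .
\]
By the singular Gronwall inequality,
\begin{equation}\label{eq:close}
\|u(t)-U(t)\|_1+\|K*u(t)\|_\infty\le C\beta_k\qquad\text{for }0\le t\le T .
\end{equation}
Under the zero kernel the particles are independent with law $U(t)$. By Girsanov's theorem, the relative entropy of their path law with respect to the path law for $K$ is at most $CN\beta_k^2$ in the independent model. In the interacting model it equals
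\[
\frac14\sum_i\int_0^T\E\Big|\frac1N\sum_{j\ne i}K(X^i_t-X^j_t)\Big|^2dt\le C\big(N\beta_k^2+\|K\|_\infty^2\big).
\]
Take $k=\lceil\log N/\log\log N\rceil$. Then $\beta_k=N^{-1+o(1)}$, and both entropies tend to zero. The two kernels are at distance at least $cr_N$, so Le Cam's two-point bound \cite[Chapter 2]{Ts} proves (b).
\end{proof}

\begin{remark}[Sharpness and earlier rates]
The pair in \eqref{eq:close} shows that the modulus in \eqref{eq:stab} is optimal, even if the solution is observed at all times. Part (b) also shows that the algebraic rate $s/(2s+1)$ conjectured for sampled data in \cite{LL22} cannot hold for the $L^2$ loss over $\Theta$. It does not concern weaker losses or specially prepared initial data. Logarithmic lower bounds in stationary models were proved earlier in \cite{BPP,BPZ}. The factor $\log\log N$ comes from the compact support, as in Meister's work on density deconvolution \cite{Me}, which also uses polynomial extrapolation of the Fourier transform.
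\end{remark}

\subsection{Mesh data}
For exact data on a mesh, only the spatial step has to be refined.

\begin{corollary}[Fixed observation times]
Let $(K_j,u_j)$, $j=1,2$, be admissible with $\|K_j\|_{H^s}\le\kappa$, and assume {\rm(S1)} or {\rm(S2)}. Suppose that $u_1(x,t)=u_2(x,t)$ for $t\in\mathcal S$ and all $x\in\Delta x\,\mathbb Z^d$ with $|x|\le(\Delta x)^{-1/2}$. Then, for small $\Delta x$,
\[
\|K_1-K_2\|_2\le C\big(\Delta x\,\log(1/\Delta x)\big)^s .
\]
\end{corollary}

\begin{proof}
Let $w=u_1(t)-u_2(t)$ with $t\in\mathcal S$. Lemma \ref{lem:reg} gives $|\wh w(\xi)|\le Ce^{-c|\xi|}$. It also gives $e^{p\cdot x}|w(x)|\le Ce^{C|p|^2}$ for all $p$, and hence $|w(x)|\le Ce^{-c|x|^2}$. For $\max_i|\xi_i|\le\pi/\Delta x$, Poisson summation yields
\[
|\wh w(\xi)|\le(\Delta x)^d\sum_{x\in\Delta x\,\mathbb Z^d}|w(x)|+\sum_{j\in\mathbb Z^d\setminus\{0\}}|\wh w(\xi+2\pi j/\Delta x)|\le Ce^{-c/\Delta x}.
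\]
Therefore $\|w\|_2\le Ce^{-c/\Delta x}$. Now apply \eqref{eq:L1L2} and Theorem \ref{thm:stab}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Opinion dynamics}
The opinion model in \cite{LL22} has a discontinuous, piecewise linear kernel of range $4$ and viscosity $\nu=0.1$. Its initial density is a mixture of three Gaussians with largest variance $1$, so Assumption \ref{ass} holds for every $t_0>1/2$. By Theorem \ref{thm:id}, any two snapshots at positive times determine the kernel among all admissible kernels. A single snapshot suffices once $\nu T>1/2$, that is, for $T>5$ in the original units.

\subsection{The Burgers kernel and the threshold}
The condition $t_0<T$ in (S1) cannot be relaxed to $t_0\le T$. Let $d=1$ and $K_j=j\delta_0$ for $j=1,2$. Then \eqref{eq:MFE} is the viscous Burgers equation $\partial_tu=\partial_x^2u+j\,\partial_x(u^2)$. By the Cole--Hopf formula, $u_j=j^{-1}\partial_x\log\theta_j$ solves it whenever $\theta_j$ is a positive solution of the heat equation. Let $F_t$ be the distribution function of $G_t$, put $\beta=e-1$, and take
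\[
\theta_1(0)=1+\beta F_T,\qquad\theta_2(0)=1+2\beta F_T+\beta^2(2F_T-1)_+ .
\]
These functions increase from $1$ to $e$ and from $1$ to $e^2$, respectively. Thus each $u_j$ is a probability density with $u_j(t)\le CG_{T+t}$, and both pairs are admissible with $t_0=T$.

Let $Y,Y'$ be independent with density $G_{2T}$. Then $\max(Y,Y')=\frac12(Y+Y')+\frac12|Y-Y'|$, and the variables $\frac12(Y\pm Y')$ are independent with density $G_T$. This says that $F_{2T}^2=G_T*(2F_T-1)_+$. Hence
\[
\theta_2(T)=(1+\beta F_{2T})^2=\theta_1(T)^2 .
\]
So $u_1(T)=u_2(T)$, although $K_1\ne K_2$.

\subsection{A kernel of infinite range}
Some restriction on the kernel at infinity is necessary. Let $d=1$, $u_0=\frac12(\delta_{-1}+\delta_1)$ and $K(x)=a\sin(\pi x/2)$. Then $K*u_0=0$, so $u(t)=G_t*u_0$ solves \eqref{eq:MFE} for every $a\in\R$. Here even the complete solution does not determine the kernel.

\section{Conclusion and future work}\label{sec:concl}
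A finite-range interaction kernel and a localized initial distribution are jointly determined by one snapshot of the mean-field equation. For general sub-Gaussian initial data, two snapshots suffice, however far apart they are. The modulus of stability is optimal, and one snapshot of $N$ particles attains the same minimax rate as their complete trajectories.

Several questions remain open.
\begin{itemize}
\item \emph{Long-range kernels.} The proof uses the Laplace transform of $K$ at large real arguments. It does not cover exponential tails, or the growing potentials of the granular media and repulsion-attraction examples in \cite{LL22}.
\item \emph{Early snapshots.} The counterexample at $t_0=T$ uses a point mass in dimension one. We do not know whether the threshold is needed for bounded radial kernels.
\item \emph{Computation.} The estimator in Theorem \ref{thm:rate} searches over a net, and we have not tracked the constants. The result describes the information in a snapshot and does not yet give a practical algorithm. For two snapshots, the linearity of $Q_K$ in $K$ suggests a least squares method with no time differencing.
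\end{itemize}

\appendix
\section{Appendix: regularity of the solution}\label{app}
We prove Lemma \ref{lem:reg}. The arguments are standard, but we need their dependence on $p$. The exponential Fourier weight in (c) follows Foias and Temam \cite{FT}.

\begin{proof}[Proof of (a)]
By \eqref{eq:SDE}, $\overline X_t$ differs from $\overline X_0+\sqrt2W_t$ by at most $\kappa T$. This gives the first assertion. The function $\Lambda=\log\wt u_0$ is convex and vanishes at $0$, so $k\Lambda(p/k)$ is nonincreasing in $k$. This gives \eqref{eq:gap}. Jensen's inequality gives $\Lambda(p)\ge p\cdot\E\overline X_0$. Taking $|p|=1$ shows that $|\E\overline X_0|\le t_0+\log\kappa$. Hence $\Lambda(p)\ge-C|p|$, and \eqref{eq:size} follows.
\end{proof}

\begin{proof}[Proof of (b)]
It\^o's formula gives, for $0\le\tau<\tau+r\le T$,
\begin{equation}\label{eq:mild}
u(\tau+r)=G_r*u(\tau)+\int_0^r\nabla G_{r-r'}*[u\,(K*u)](\tau+r')\,dr',
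\end{equation}
where the convolution of vector fields includes a scalar product. If $1/m-1/m'=1/(d+1)$, convolution with $\nabla G_r$ maps $L^m$ to $L^{m'}$ with norm at most $Cr^{-1/2-d/(2d+2)}$. This is integrable at $r=0$. Since $|K*u|\le\kappa$, applying \eqref{eq:mild} $d+1$ times gives $\|u(t)\|_\infty\le C$ for $t\ge t_*/2$.

Fix $\tau\ge t_*/2$ and $r_1\le\jp{p}^{-2}$ with $\tau+r_1\le T$. Put $v(r)=u(\tau+r)$ and $f(r)=e^{p\cdot x}v(r)$. Then $f=(e^{p\cdot x}G_r)*f(0)+\mathcal B_p(f,v)$, where
\[
\mathcal B_p(f,v)(r)=\int_0^r(e^{p\cdot x}\nabla G_{r-r'})*[f\,(K*v)](r')\,dr' .
\]
For $r\le r_1$, $i\le1$ and $j\le d+2$, scaling gives $\|\nabla^j(e^{p\cdot x}\nabla^iG_r)\|_1\le Cr^{-(i+j)/2}$. For $m\in\{1,\infty\}$ define
\[
\tn{f}_m=\sum_{j=0}^{d+2}\sup_{0<r\le r_1}r^{j/2}\|\nabla^jf(r)\|_m .
\]
In $\mathcal B_p$, put the derivatives on the heat kernel when $r'<r/2$ and on the product when $r'>r/2$. Since $\|\nabla^j(K*v)\|_\infty\le C\|\nabla^jv\|_\infty$, we get
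\[
\tn{\mathcal B_p(f,v)}_m\le C\sqrt{r_1}\,\tn{f}_m\tn{v}_\infty .
\]
The same inequality holds with only the term $j=0$ in the norms. It shows that the fixed points below coincide with the given functions.

Let $r_1=r_0\jp{p}^{-2}$ with a small constant $r_0\le t_*/2$. The contraction principle for $v=G_r*v(0)+\mathcal B_0(v,v)$ gives $\tn{v}_\infty\le C$. The equation for $f$ is then a linear contraction, so $\tn{f}_1\le C\|f(0)\|_1=C\wt u(p,\tau)$. Taking $\tau=t-r_1$ and using (a), we conclude that
\[
[u(t)]_p\le C\sum_{j\le d+2}\|\nabla^jf(r_1)\|_1\le C\jp{p}^{d+2}\,\wt u(p,\tau)\le Ce^{C|p|}\wt u(p,t).
\]
The Laplace transform of \eqref{eq:mild} now also justifies \eqref{eq:lap}.
\end{proof}

\begin{proof}[Proof of (c)]
Let $S=\{z\in\CC:|z|\le r_0,\ |\arg z|\le\pi/4\}$ with $r_0\le\min(1,t_*/2)$. Consider continuous functions $F(\zeta,z)$, where $\zeta=p+i\xi$ with $|p|\le1$ and $z\in S$, that are holomorphic in $z$ in the interior of $S$. Give them the norm $\sup e^{|z||\xi|}\jp{\xi}^{d+2}|F(\zeta,z)|$. For $\tau\in[t_*/2,T)$ we solve
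\[
F(\zeta,z)=e^{z\zeta^2}\wt u(\zeta,\tau)-\frac{z}{(2\pi)^d}\int_0^1e^{(1-r)z\zeta^2}\int\zeta\cdot\wt K(i\eta)\,F(i\eta,rz)\,F(\zeta-i\eta,rz)\,d\eta\,dr .
\]
On this domain $|e^{z\zeta^2}|e^{|z||\xi|}\le Ce^{-|z||\xi|^2/2}$. By (b), applied with $t_*/2$, the first term has norm at most $C$. Using $|\xi|\le|\eta|+|\xi-\eta|$, we see that the bilinear map in the second term has norm at most
\[
C\sup_{\xi\in\R^d,\,z\in S}|z|\jp{\xi}\int_0^1e^{-(1-r)|z||\xi|^2/2}\,dr\le C\sqrt{r_0}.
\]
For small $r_0$ there is therefore a fixed point with norm at most $C$. The same estimate without the exponential weight shows that $F(\zeta,z)=\wt u(\zeta,\tau+z)$ for real $z\in S$ with $\tau+z\le T$.

Taking $\tau=t-r_0$ gives $|\wh u(\xi,t)|\le Ce^{-r_0|\xi|}$. If the interiors of two sectors $\tau+S$ meet, their intersection is convex and contains a real interval below $T$. So the extensions agree there. The interiors cover a rectangle around $[t_*,T]$ whose size depends only on $t_*$, $T$ and $r_0$.
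\end{proof}

\end{document}
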